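# Tracking Arbitrary Metrics from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that track a changing metric from similar/dissimilar labels assume a parametric form, usually Mahalanobis. We show that the triangle inequality alone is enough. Let $n$ items move in an unknown metric space while an adversary labels pairs. Count a violation when a pair at distance above $r$ is called similar, or a pair within distance $(2k-1)r$ is called dissimilar. We give a polynomial-time algorithm, with no tuning parameters, that makes $L+\tilde O(\sqrt{LC}+C)$ expected mistakes on every time interval, for all $r$ and $k$ at once. Here $L$ is the number of violations in the interval, $C=n^{1/k}(n+m)$, and $m$ is the number of moves. The guarantee extends to gradual drift, convex losses and distance estimation. It rests on a sharp representation theorem: up to distortion $2k-1$, every distance threshold on $n$ points is a matrix of max-norm $O(n^{1/2k})$. We also show that the minimax regret is governed by the densest graphs of girth greater than $2k$. The algorithm is therefore optimal up to logarithms for $k=1,2,3,5$, and for every fixed $k$ under Erdős's girth conjecture. A second algorithm attains the optimal order of mistakes for noise-free tracking, for every fixed $k$ and with no conjecture.

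## I. Introduction

Clustering, retrieval and nearest neighbor rules all need a notion of distance suited to the task. Metric learning extracts one from pairs of items labeled similar or dissimilar. When the relations among the items change, the metric must be tracked. Greenewald, Kelley, Oselio and Hero [1] tracked a Mahalanobis metric with low dynamic regret on every subinterval. The first direction they left open was the learning of more expressive metrics.

This paper treats the most expressive class, that of all metrics. At first the problem looks hopeless. Any symmetric table with off-diagonal entries in $[1,2]$ is a metric, so the label of one pair need say nothing about another, and order $n^2$ labels are required. The triangle inequality becomes informative only if dissimilar pairs are several times farther apart than similar ones. With such a gap, a short chain of similar pairs rules out a dissimilar label for its endpoints.

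Reasoning along chains is fragile, however. One wrong label, or one item that has moved, spoils every chain through it. Finding the fewest labels to discard is already NP-hard when the gap is unbounded, where it is correlation clustering [2]. A constant factor approximation would not suffice either: if a fifth of the labels are wrong, three times the optimal error is worse than guessing.

We avoid this search. We prove that, up to the gap, the similar pairs of any metric are described by an indefinite quadratic form of small norm, with values in $[0,1]$ on all pairs. Such forms can be tracked by matrix mirror descent. The resulting algorithm matches the error of the best moving metric with leading constant one. With a gap of $2k-1$, it needs about $n^{1+1/k}$ labels to learn the metric and $n^{1/k}$ more each time an item moves. A gap of $3$ thus lowers the cost from $n^2$ to $n^{3/2}$, and a logarithmic gap makes it nearly linear.

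### A. Related Work

The tracker of [1] combines mirror descent for metric learning [3] with strongly adaptive learning [4]. Cutkosky [5] later improved the dependence on the drift in such bounds from linear to square root. Applied to the table of all distances, these methods have regret of order $n\sqrt{|I|}$ on an interval $I$, which is trivial until $|I|\approx n^2$. Efficient algorithms with a smaller cost are known for cuts and other matrices of small max-norm [6], and for partitions of a graph [7]. A generic bounded matrix has max-norm of order $\sqrt n$, which again gives $n^2$. Embedding into Euclidean space [8] can require a logarithmic gap.

Ihara, Mohammadi and Sidiropoulos [9] study the two-threshold model offline, for Euclidean and tree metrics. Alon et al. [10] prove that learning an arbitrary metric from triplets takes $\Theta(n^2)$ samples, and they exploit a gap in the Euclidean case.

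The trade-off between $2k-1$ and $n^{1+1/k}$ is classical for *storing* a known metric, as a spanner [11], a distance oracle [12] or an embedding [13]. For a static metric and correct labels, the greedy spanner [11] is already a learning algorithm. Making it agnostic by the reduction of [14] takes exponential time. To our knowledge, no polynomial-time agnostic learner for general metrics with a constant gap and $n^{2-\Omega(1)}$ labels was known, even without drift.

Our representation uses ball growing, as in sparse covers [15]. The closest representations we know are the threshold sketches of Esperet, Harms and Kupavskii [16] and the indefinite embeddings of Muravya, Bespalov and Vozianova [17]. These control the number of bits or dimensions, whereas we need a sharp bound on the norm. The learning components are adapted from earlier work: matrix exponentiated gradient [18], [6] with a second-order correction [19], tree features on the time axis [20], the treatment of constraints in [21], and the weighting of [1], [4], [22]. The example in Theorem 5 is in the spirit of Alon's code-based graphs [23].

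Section II formulates the problem. Sections III and IV describe the ensemble and its combination. Section V gives the regret bounds, Section VI discusses their optimality, and Section VII concludes. Proofs are in the appendices.

## II. Nonstationary Learning of General Metrics

There are $n\ge2$ items and $T\ge2$ rounds. Let $\mathcal P=\{(i,j):1\le i<j\le n\}$. In round $t$ the learner outputs a similarity function $\hat S_t\in[0,1]^{\mathcal P}$. It then receives a convex loss $\ell_t$ on this cube, which may depend on its past outputs. At any point of the cube it can evaluate $\ell_t$ and a subgradient of $\ell_1$-norm at most $1$.

The main example is a pair $e_t$ with a label $y_t=+1$ (similar) or $y_t=-1$ (dissimilar). The *pair loss* is

$$\ell_t(S)=\begin{cases}1-S(e_t),&y_t=+1,\\ S(e_t),&y_t=-1,\end{cases}\tag{1}$$

with gradient $-y_t$ in coordinate $e_t$. It is the probability of a mistake when "similar" is predicted with probability $S(e_t)$.

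A *comparator* is any metric space $(\mathcal X,d)$ together with positions $x_t(i)\in\mathcal X$. Write $d_t(i,j)=d(x_t(i),x_t(j))$. For a threshold $r>0$ and a gap $\alpha\ge1$, round $t$ is an *$(r,\alpha)$-violation* if it fails the margin constraint

$$d_t(e_t)\le r\ \text{ if }y_t=+1,\qquad d_t(e_t)>\alpha r\ \text{ if }y_t=-1.\tag{2}$$

For general losses, distances are turned into similarities by a *link* $\sigma(u)=\nu([u,\infty))$, where $\nu$ is a probability measure on $(0,\infty)$. Examples are $\mathbf 1[u\le r]$, $(1-u)_+$ and $e^{-u^2}$.

To measure drift on an interval $I$, approximate the trajectories by *anchors* $\tilde x_t(i)\in\mathcal X$ with $d(\tilde x_t(i),x_t(i))\le\rho$. A *jump* is a pair $(i,t)$ with $t,t+1\in I$ and $\tilde x_{t+1}(i)\ne\tilde x_t(i)$. Let $m_\rho(I)$ be the least possible number of jumps. Thus $m_0(I)$ is the number of moves. For $\rho>0$, resetting an anchor whenever its item is more than $\rho$ away gives

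$$m_\rho(I)\le\sum_{t,t+1\in I}\ \sum_{i}\min\left\{1,\frac{d(x_t(i),x_{t+1}(i))}{\rho}\right\}.\tag{3}$$

A changing Mahalanobis metric on data $\mathbf x_1,\dots,\mathbf x_n$ is the case $x_t(i)=\mathbf M_t^{1/2}\mathbf x_i$. More generally, consider any metrics $d_t$ on the items with $|d_{t+1}(i,j)-d_t(i,j)|\le\delta_t(i)+\delta_t(j)$, where $\delta_t\ge0$. They arise from a comparator whose steps are at most $\delta_t(i)$. Indeed, take one layer of items for each $t$, join $(i,t)$ to $(i,t+1)$ by an edge of length $\delta_t(i)$, and use shortest paths, identifying points at distance zero. An excursion into the farthest layer of a path can be replaced by an edge of the adjacent layer, so distances within layers are preserved. In particular, changing all the distances of one item is a single move.

Throughout, $c$ denotes positive absolute constants, $\tilde O$ hides powers of $\log(nT)$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

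## III. Dyadic Indefinite Matrix Ensemble (DIME)

Let $h=\lceil\log_2T\rceil+1$, and let $\mathcal I$ be the set of dyadic subintervals of $[1,2^{h-1}]$. Each round lies in exactly $h$ of them, and every interval is a disjoint union of at most $2h$ of them.

Take orthonormal vectors $\mathbf e_0$, $\mathbf e_{i,J}$ and $\mathbf e'_{i,J}$, for items $i$ and $J\in\mathcal I$. They span a space of dimension $P\le8nT$. Define

$$\phi_t(i)=h^{-1/2}\sum_{J\ni t}\mathbf e_{i,J},\qquad \psi_t(j)=h^{-1/2}\sum_{J\ni t}\mathbf e'_{j,J},$$

$$X_t(i,j)=\tfrac12\left(\phi_t(i)\psi_t(j)^\top+\psi_t(j)\phi_t(i)^\top\right)-\mathbf e_0\mathbf e_0^\top .$$

These matrices have operator norm $1$, and

$$X_t(i,j)^2=\tfrac14\left(\phi_t(i)\phi_t(i)^\top+\psi_t(j)\psi_t(j)^\top\right)+\mathbf e_0\mathbf e_0^\top.\tag{4}$$

The ensemble $\mathcal B$ has one learner $b=(q,\eta)$ for each starting time $q\le T$ and each power of two $\eta\in[1/(48\sqrt{nT}),1/2]$. The learner is active from round $q$, where its matrix $W_q$ is the identity divided by $P$. In round $t$ it computes $z_t(e)=\langle W_t,X_t(e)\rangle$ and outputs $S^b_t(e)$, the value $z_t(e)$ clipped to $[0,1]$.

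It then takes a subgradient $\nabla_t$ of $\ell_t$ at $S_t^b$. It sets $\lambda_t(e)=0$ if $z_t(e)\ge1$ and $\nabla_t(e)<0$, or if $z_t(e)\le0$ and $\nabla_t(e)>0$. Otherwise $\lambda_t(e)=\nabla_t(e)$. The update is

$$G_t=\sum_e\lambda_t(e)X_t(e),\qquad \log W_{t+1}=\log W_t-\eta G_t-\eta^2G_t^2.\tag{5}$$

## IV. DIME-OCELAD

We combine the learners by a variant of the OCELAD rule of [1]. Each learner $b$ enters with weight $1$ and is weighted at its own rate $\eta_b$. With sums over the active learners,

$$\hat S_t=\frac{\sum_b\eta_bw_t(b)S^b_t}{\sum_b\eta_bw_t(b)},\tag{6}$$

$$R_t(b)=\ell_t(\hat S_t)-\ell_t(S^b_t),\qquad w_{t+1}(b)=w_t(b)\left(1+\eta_bR_t(b)\right).\tag{7}$$

The subgradient bound gives $|R_t(b)|\le1$, so the weights stay positive.

> **Algorithm 1: DIME-OCELAD.** Input: $n$ and $T$. For $t=1,\dots,T$:
> 1. Activate the learners with starting time $t$.
> 2. Compute $S^b_t$ for every active $b$, and output $\hat S_t$ from (6).
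> 3. Receive $\ell_t$. Update the learners by (5) and the weights by (7).

The algorithm is deterministic. A round takes polynomially many arithmetic operations and exponentials of symmetric matrices of order $P$.

## V. Strongly Adaptive Dynamic Regret

The algorithm never refers to a metric. The connection is made by the following theorem. The max-norm $\|F\|_{\max}$, also called the $\gamma_2$ norm, is the least $\beta$ such that $F(y,z)=\langle u_y,v_z\rangle$ for vectors of squared length at most $\beta$.

**Theorem 1 (Representation of general metrics).** *For every metric space with $N$ points, every $r>0$ and every integer $k\ge1$, there is a matrix $F$ with*

$$\mathbf 1[d(y,z)\le r]\le F(y,z)\le\mathbf 1[d(y,z)\le(2k-1)r],\qquad \|F\|_{\max}\le4N^{1/2k}.$$

Because $F$ takes values in $[0,1]$ everywhere, it pays at most $1$ on a violation and nothing on other rounds. This is the source of the leading constant one in our main result.

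**Theorem 2 (Strongly adaptive dynamic regret of DIME-OCELAD).** *Fix any interval $I\subseteq[1,T]$, comparator, link $\sigma$, integer $k\ge1$ and $\theta\ge0$. Put $\alpha=2k-1+\theta$ and*

$$\gamma(I)=\int m_{\theta r/(4k)}(I)\,\nu(dr),\qquad C=n^{1/k}\left(n+\gamma(I)\right)\log^3(nT).$$

*There are similarity functions $S_t$, independent of the losses, with*

$$\sigma(d_t(e))\le S_t(e)\le\sigma(d_t(e)/\alpha)\qquad(t\in I,\ e\in\mathcal P),\tag{8}$$

*such that for every sequence of losses Algorithm 1 satisfies*

$$\sum_{t\in I}\ell_t(\hat S_t)-\sum_{t\in I}\ell_t(S_t)\le c\sqrt{|I|\,C}.\tag{9}$$

*If every loss is a pair loss or zero, the right side may be replaced by $c(\sqrt{L_SC}+C)$, where $L_S=\sum_{t\in I}\ell_t(S_t)$.*

One run of the algorithm satisfies all of these bounds. The choice $\theta=0$ covers abrupt moves, and by (3) any $\theta>0$ also covers gradual drift. Taking $\nu$ to be a point mass at $r$ gives the classification bound.

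**Corollary 1 (Mistake bound).** *For pair losses, let $L$ be the number of $(r,\alpha)$-violations in $I$, and let $C=n^{1/k}(n+m_{\theta r/(4k)}(I))\log^3(nT)$. Then*

$$\sum_{t\in I}\ell_t(\hat S_t)\le L+c\left(\sqrt{LC}+C\right).$$

For independent, identically distributed labeled pairs, averaging the outputs gives an agnostic batch learner. Its expected error is within $\epsilon$ of the violation rate of the best metric after $\tilde O(n^{1+1/k}/\epsilon^2)$ samples.

Distances can be tracked as well. Suppose the learner sees $e_t$ and announces an estimate $\hat D_t$. It then receives an arbitrary measurement $D_t\in[1,\Phi]$, chosen without seeing that round's random draw.

**Corollary 2 (Distance estimation).** *Fix $\alpha=2k-1+\theta$ and $0<\epsilon\le1$. Call round $t$ a failure unless $D_t\le\hat D_t\le(1+\epsilon)\alpha D_t$. There is a polynomial-time randomized algorithm whose failure probabilities, summed over any interval $I$, are at most*

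$$L+c\,\epsilon^{-1}\log(2\Phi)\left(\sqrt{LC}+C\right)$$

*for every comparator. Here $L=\#\{t\in I:D_t\ne d_t(e_t)\}$, and $C$ is as in Corollary 1 with $r=1$.*

Thus the trade-off of the Thorup–Zwick oracle [12] survives, up to logarithms and the factor $1+\epsilon$, when the metric is unknown, moving and observed with adversarial errors.

Theorem 2 also applies to triplets. Suppose a static metric has distances in $[1,\Phi]$, and each observed triplet satisfies $d(i,l)\ge2\alpha\, d(i,j)$. Take $\nu$ log-uniform on $[1,\Phi]$. By (8), $S_t(i,j)-S_t(i,l)\ge\mu:=1/\log_2\Phi$. Applying (9) to the loss $\frac12(\mu-S(i,j)+S(i,l))_+$ bounds the number of misordered triplets by $\tilde O(\sqrt{Tn^{1+1/k}}\log\Phi)$. So the $n^2$ barrier of [10] disappears under a constant separation.

## VI. Optimality Results

### A. The Minimax Rate

Let $g=g_k(n)$ be the largest number of edges in a graph on $n$ vertices with no cycle of length at most $2k$. One has $n-1\le g=O(n^{1+1/k})$. Erdős's girth conjecture states that $g=\Theta(n^{1+1/k})$ for each fixed $k$. It is known for $k=1,2,3,5$; see [24], [12].

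**Theorem 3 (Minimax regret).** *Let $2k-1\le\alpha<2k+1$ and $K=g(1+m/n)$. Define regret as the expected number of mistakes minus the least number of $(1,\alpha)$-violations of a comparator with at most $m$ moves. The minimax regret $\mathcal R^*$ over all algorithms satisfies*

$$\tfrac18\min\{T,\sqrt{TK}\}\le\mathcal R^*\le c\sqrt{TK\log(nT)}.$$

*Moreover, every algorithm makes at least $\frac18\min\{T,K\}$ expected mistakes on some sequence for which such a comparator has no violations.*

Whenever $g=\Theta(n^{1+1/k})$, Algorithm 1 is therefore optimal up to logarithms, jointly in $n$, $m$ and $T$. This includes $k\ge\log n$. The case $k=1$ shows that every gap below $3$ leaves a cost of order $n^2$.

### B. A Sparse Tracker

If violations may cost a constant factor, the quantity $g$ itself can be attained efficiently, even though its value is unknown. The next algorithm maintains a greedy spanner. It regularly gives each item a new vertex, which limits the damage that one move can do.

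> **Algorithm 2: Sparse tracker.** Input: $n$ and $k$. Set $\kappa=1$ and work in phases. A phase starts with no edges and one *current* vertex per item.
> 1. Predict "similar" exactly when the current vertices of the two items are joined by a path of at most $2k-1$ edges.
> 2. After a wrong "similar", delete the edges of one such path.
> 3. After a wrong "dissimilar", insert an edge between the two current vertices. If either has now received $\kappa$ edges, counting deleted ones, give its item a new isolated current vertex. The old vertex and its edges remain.
> 4. End the phase after $n\kappa$ insertions. If more than half of these edges remain, double $\kappa$.

**Theorem 4 (Optimal order of mistakes).** *Algorithm 2 uses $O(g)$ time per round. For every interval $I$, comparator, $r>0$ and $\theta\ge0$, it makes at most*

$$ck\left(L+g\left(1+\frac{m_{\theta r/(4k)}(I)}{n}\right)\right)$$

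*mistakes in $I$, where $L$ is the number of $(r,2k-1+\theta)$-violations in $I$.*

For $L=0$ this matches Theorem 3 within a factor $O(k)$.

### C. Sharpness of the Representation

The exponent in Theorem 1 is optimal for every $k$, independently of the girth conjecture.

**Theorem 5 (Max-norm lower bound).** *For every $k\ge1$ and odd prime $p>k$, there is a metric on $N=2p^k$ points with the following property. Every real matrix that is at least $2/3$ where $d\le1$, and at most $1/3$ where $d\ge2k+1$, has max-norm at least $(N/2)^{1/2k}/(9k)$.*

## VII. Conclusion

A metric can be tracked from noisy pairwise comparisons with no assumption on its form. Once a constant gap is allowed, the triangle inequality makes the problem subquadratic, and polynomial time suffices to match the best moving metric on every interval.

The results have three limits. They concern a fixed set of items and do not use attributes to generalize to new ones. Algorithm 1 works with matrices of order $nT$, so it is polynomial but slow. Finally, if the girth conjecture fails for some $k$, we do not know whether an efficient algorithm can combine the rate $g_k(n)$ with leading constant one. Theorem 5 shows that a better max-norm representation could not achieve this.

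## Appendix A: Representation of General Metrics

We prove Theorem 1. Let $\Delta=(2N)^{1/k}$, and let $w$ be a probability vector on the points with all entries at least $1/(2N)$.

Start with the set $U$ of all points. While $U$ is nonempty, choose $o\in U$ and put $U_j=\{y\in U:d(o,y)\le jr\}$. Some $j\in\{0,\dots,k-1\}$ satisfies $w(U_{j+1})\le\Delta w(U_j)$, since otherwise $w(U_k)>\Delta^k/(2N)=1$. Record $(A,B)=(U_j,U_{j+1})$ and remove $A$ from $U$.

This produces a sequence $(A_l,B_l)$, which we call a *cover*. The sets $A_l$ partition the space. With $\operatorname{mult}(y)=\#\{l:y\in B_l\}$,

$$\sum_yw(y)\operatorname{mult}(y)=\sum_lw(B_l)\le\Delta.\tag{10}$$

Associate with the cover the matrix

$$E=\sum_l\mathbf 1_{A_l}\left(\mathbf 1_{B_l}-\tfrac12\mathbf 1_{A_l}\right)^\top .$$

Let $y\in A_l$ and $z\in A_{l'}$ with $l\le l'$. If $l=l'$, then $E(y,z)=E(z,y)=1/2$. If $l<l'$, then $y\notin B_{l'}$, so $E(z,y)=0$. In both cases

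$$(E+E^\top)(y,z)=\mathbf 1[z\in B_l].$$

The point $z$ was still in $U$ at step $l$, so $d(y,z)\le r$ implies $z\in B_l$. Conversely, $z\in B_l$ implies $d(y,z)\le jr+(j+1)r\le(2k-1)r$. Hence $E+E^\top$ satisfies the two entrywise inequalities of the theorem, and so does any average of such matrices.

For any probability vector $w_0$, apply (10) to $w(y)=w_0(y)/2+1/(2N)$. This gives a cover with $\sum_yw_0(y)\operatorname{mult}(y)\le2\Delta$. There are finitely many covers. By the minimax theorem, some distribution $\pi$ on them has $\mathbb E_\pi\operatorname{mult}(y)\le2\Delta$ for every $y$.

Define vectors indexed by a cover $\omega$ and a step $l$:

$$u_y(\omega,l)=\sqrt{\pi(\omega)}\,\mathbf 1_{A_l}(y),\qquad v_z(\omega,l)=\sqrt{\pi(\omega)}\left(\mathbf 1_{B_l}-\tfrac12\mathbf 1_{A_l}\right)(z).$$

Then $\langle u_y,v_z\rangle=\mathbb E_\pi E(y,z)$, $\|u_y\|^2=1$ and $\|v_z\|^2\le2\Delta$. Rescaling gives $\|\mathbb E_\pi E\|_{\max}\le\sqrt{2\Delta}\le2N^{1/2k}$. Concatenating this factorization with its transpose shows that $F=\mathbb E_\pi(E+E^\top)$ has max-norm at most $4N^{1/2k}$. ∎

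## Appendix B: Dynamic Regret of DIME-OCELAD

Fix the data of Theorem 2. Write $I=[q,s]$, $\beta=6n^{1/2k}$ and $\tau=8h^2\beta(n+\gamma(I))$. We first encode the whole moving metric in one matrix.

**Lemma 1.** *There is $M\succeq0$ with $M\mathbf e_0=0$ and $\operatorname{tr}M\le\tau$ such that, for $t\in I$ and $e\in\mathcal P$, the values $S_t(e)=\langle M,X_t(e)\rangle$ satisfy (8), and $\langle M,X_t(e)^2\rangle\le\beta/2$.*

*Proof.* First let $\nu$ be a point mass at $r$. Put $\rho=\theta r/(4k)$ and choose anchors with $m=m_\rho(I)$ jumps.

Split $I$ from left to right into maximal *epochs*, each containing at most $n$ jumps. Every epoch but the last, extended by one round, contains more than $n$ jumps, and these sets of jumps are disjoint. So there are at most $1+m/n$ epochs. A *run* of item $i$ is a maximal subinterval of an epoch on which its anchor is constant. Each epoch has at most $2n$ runs, and there are at most $2(n+m)$ in total.

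Apply Theorem 1 with radius $r+2\rho$ to the anchors of each epoch. It gives $F(y,z)=\langle u_y,v_z\rangle$ with squared lengths at most $4(2n)^{1/2k}\le\beta$. Anchors change distances by at most $2\rho$, and

$$(2k-1)(r+2\rho)+2\rho=\alpha r.\tag{11}$$

Therefore, in that epoch,

$$\mathbf 1[d_t(i,j)\le r]\le F(\tilde x_t(i),\tilde x_t(j))\le\mathbf 1[d_t(i,j)\le\alpha r].\tag{12}$$

Pad all the vectors to a common dimension, and define a linear map $V$ as follows. Split each run of item $i$, with anchor $y$, into at most $2h$ dyadic intervals $J$. Set $V\mathbf e_{i,J}=\sqrt h\,u_y$ and $V\mathbf e'_{i,J}=\sqrt h\,v_y$. Send all other basis vectors to zero.

For each $i$ and $t\in I$, exactly one chosen interval contains $t$. Hence $V\phi_t(i)=u_{\tilde x_t(i)}$ and $V\psi_t(i)=v_{\tilde x_t(i)}$. For $M^r=V^\top V$, the value $\langle M^r,X_t(i,j)\rangle$ is thus the middle term of (12). Equation (4) gives $\langle M^r,X_t(e)^2\rangle\le\beta/2$. Also

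$$\operatorname{tr}M^r\le2(n+m)\cdot2h\cdot2h\beta=8h^2\beta(n+m).$$

For general $\nu$, the integer $m$ and the outer terms of (12) are monotone in $r$ and take finitely many values. So $M^r$ can be chosen as a step function of $r$. All the required properties are linear, and $M=\int M^r\,\nu(dr)$ has them. ∎

**Lemma 2.** *For the learner $(q,\eta)$, any $\tau'\ge1$ and any $M'\succeq0$ with $\operatorname{tr}M'\le\tau'$,*

$$\sum_{t\in I}\langle G_t,W_t-M'\rangle\le\eta\sum_{t\in I}\|\lambda_t\|_1^2\max_e\langle M',X_t(e)^2\rangle+\frac{1+\tau'\log(P\tau')}{\eta}.$$

*Proof.* We have $\|\eta G_t\|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ therefore gives $\operatorname{tr}W_{t+1}\le\operatorname{tr}W_t-\eta\langle G_t,W_t\rangle$. Summing,

$$\operatorname{tr}W_{s+1}\le1-\eta\sum_{t\in I}\langle G_t,W_t\rangle .$$

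Klein's inequality $\operatorname{tr}(M'\log M'-M'\log W-M'+W)\ge0$ gives

$$\langle M',\log W_{s+1}\rangle\le\operatorname{tr}W_{s+1}+\tau'\log\tau'.$$

By (5), the left side is at least

$$-\tau'\log P-\eta\sum_{t\in I}\langle G_t,M'\rangle-\eta^2\sum_{t\in I}\langle M',G_t^2\rangle.$$

Finally, $\langle M',G_t^2\rangle=\|G_tM'^{1/2}\|_F^2\le\|\lambda_t\|_1^2\max_e\langle M',X_t(e)^2\rangle$ by the triangle inequality. Combining these estimates proves the lemma. ∎

**Lemma 3.** *For $b=(q,\eta)$,*

$$\sum_{t\in I}R_t(b)\le\eta\sum_{t\in I}R_t(b)^2+\frac{\log|\mathcal B|}{\eta}.$$

*Proof.* By (6) and convexity, $\sum_{b'}\eta_{b'}w_t(b')R_t(b')\le0$. So (7) never increases the total weight, and $w_{s+1}(b)\le|\mathcal B|$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

*Proof of Theorem 2.* For any $\xi^*\in[1/(4\sqrt T),1/4]$, the ensemble contains a learner $b=(q,\eta)$ with $\xi:=\eta\beta\in(\xi^*/2,\xi^*]$. Since $\gamma(I)\le nT$ and $\beta^2=36n^{1/k}$, the last terms in Lemma 2, with $\tau'=2\tau$, and in Lemma 3 are both at most $cC/\xi$.

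Take $M$ and $S_t$ from Lemma 1. For every $e$,

$$\nabla_t(e)\left(S^b_t(e)-S_t(e)\right)\le\lambda_t(e)\left(z_t(e)-S_t(e)\right).$$

Indeed, if the coordinate was set to zero, the left side is nonpositive because $S_t(e)\in[0,1]$. Otherwise $\nabla_t(e)(S^b_t(e)-z_t(e))\le0$. By convexity, $\ell_t(S^b_t)-\ell_t(S_t)\le\langle G_t,W_t-M\rangle$.

Lemmas 2 and 3 now bound the left side of (9) by $c(\xi|I|+C/\xi)$. If $|I|\ge16C$, choose $\xi^*=\sqrt{C/|I|}$. Otherwise the trivial bound $|I|\le4\sqrt{|I|C}$ applies. This proves (9).

Now suppose every loss is a pair loss or zero. Let $Z=\{t\in I:\lambda_t\ne0\}$. Learner $b$ has zero loss on $I\setminus Z$. Use the comparator

$$M'=(1+2\xi)M+\xi\,\mathbf e_0\mathbf e_0^\top .$$

It has trace at most $2\tau$, and

$$\langle M',X_t(e)\rangle=(1+2\xi)S_t(e)-\xi,\qquad \langle M',X_t(e)^2\rangle\le\tfrac34\beta+\tfrac14\le\beta.$$

For $t\in Z$ we have $G_t=-y_tX_t(e_t)$ and $y_tz_t(e_t)\le y_tS^b_t(e_t)$. For either value of $y_t$ this yields

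$$\langle G_t,W_t-M'\rangle\ge\ell_t(S^b_t)-(1+2\xi)\ell_t(S_t)+\xi .$$

The first term on the right of Lemma 2 is at most $\xi|Z|$, and it cancels the sum of the terms $\xi$ above. So the loss $L_b$ of learner $b$ on $I$ satisfies

$$L_b\le(1+2\xi)L_S+cC/\xi .$$

Let $\hat L=\sum_{t\in I}\ell_t(\hat S_t)$. Since $R_t(b)^2\le\ell_t(\hat S_t)+\ell_t(S^b_t)$, Lemma 3 gives $(1-\eta)\hat L\le(1+\eta)L_b+cC/\xi$. As $\eta\le\xi\le1/4$, we obtain $\hat L-L_S\le c(\xi L_S+C/\xi)$. Choose $\xi^*=\min\{1/4,\sqrt{C/L_S}\}$. ∎

*Proof of Corollary 2.* Run one copy of Algorithm 1 for each grid point $r=(1+\epsilon)^j$, where $0\le j\le\lceil\log_{1+\epsilon}\Phi\rceil$. Let $s_r$ be the value that copy $r$ assigns to $e_t$. Draw $\zeta$ uniformly from $(0,1]$. Let $\hat r$ be the least grid point with $s_r\ge\zeta$, or the largest grid point if there is none. Output $\hat D_t=\alpha\hat r$.

After seeing $D_t$, let $r^+$ be the least grid point that is at least $D_t$. Let $r^-$ maximize $s_r$ among grid points below $D_t/\alpha$. Give copy $r^+$ the pair $e_t$ labeled similar, give copy $r^-$ the same pair labeled dissimilar, and give the other copies zero loss. If $r^-$ does not exist, omit it and read $s_{r^-}$ as $0$.

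If $s_{r^-}<\zeta\le s_{r^+}$, then $D_t/\alpha\le\hat r\le r^+\le(1+\epsilon)D_t$, and the round succeeds. The failure probability is thus at most $(1-s_{r^+})+s_{r^-}$, which is the total loss of the copies.

Copy $r^+$ has a violation at its own threshold only if $d_t(e_t)>r^+\ge D_t$. Copy $r^-$ has one only if $d_t(e_t)\le\alpha r^-<D_t$. At most one of these occurs, and neither occurs when $d_t(e_t)=D_t$. So the copies have at most $L$ violations in total. Sum the bound of Corollary 1, which also allows zero losses, over the copies, using that $m_\rho$ is nonincreasing in $\rho$. ∎

## Appendix C: Optimality

Averaging over subsets of $n$ vertices gives

$$g_k(3n)\le\frac{3n(3n-1)}{n(n-1)}\,g\le15g.\tag{13}$$

*Proof of Theorem 3.* For the lower bound, take a bipartite subgraph $H$ of an extremal graph with at least $g/2$ edges. Every cycle of $H$ has length at least $2k+2$.

Use $1+\lfloor m/n\rfloor$ stages, and call a stage together with an edge of $H$ a *cell*. There are at least $K/4$ cells. Let $Q$ be the smaller of $T$ and the number of cells. Choose $Q$ cells and query them in order of stage, giving each at least $\lfloor T/Q\rfloor\ge T/(2Q)$ of the $T$ rounds. Let the labels be independent fair signs. Every algorithm makes $T/2$ expected mistakes.

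For each stage, keep the queried edges whose majority label is similar, breaking ties arbitrarily. Take their shortest path metric, truncated at $2k+1$. A kept edge has length $1$. The endpoints of any other edge of $H$ are at distance $2k+1>\alpha$. Place these spaces at mutual distance $2k+1$, and move all items to the next space between stages. This uses at most $m$ moves.

The violations are exactly the minority labels. By Khintchine's inequality, a cell with $u$ rounds has at most $u/2-\sqrt{u/8}$ of them in expectation. The expected regret is therefore at least $\sqrt{TQ}/4\ge\frac18\min\{T,\sqrt{TK}\}$. If instead each cell repeats a single fair sign, there are no violations and the expected number of mistakes is at least $Q/2$.

For the upper bound, form the epochs and runs of Lemma 1 with $\rho=0$. In each epoch, scan the pairs of runs whose positions are within distance $1$. Add an edge whenever the two runs are not already joined by a path of at most $2k-1$ edges. The resulting graph has no cycle of length at most $2k$, so it has at most $15g$ edges by (13).

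Predict "similar" exactly when the two current runs are joined by such a path. This rule errs only on violations. It is determined by the list of jumps and by at most $1+m/n$ graphs. Since $g\ge n/2$, the logarithm of the number of these rules is at most

$$m\log(nT+1)+15K\log(4n^2)\le cK\log(nT).$$

Exponential weighting of $\mathcal N$ rules has regret at most $\sqrt{(T/2)\log\mathcal N}$ [25], which gives the claim. ∎

*Proof of Theorem 4.* A phase has at most $n\kappa$ insertions, so it creates at most $2n$ new vertices. No insertion closes a cycle of length at most $2k$. By (13), the graph always has at most $15g$ edges, and breadth-first search takes $O(g)$ time. The value $\kappa$ doubles only when $n\kappa<30g$, so $n\kappa\le60g$ throughout.

Let $N_+$ be the number of wrong "similar" predictions in $I$, and $N_-$ the number of insertions. In a complete phase inside $I$ that does not double $\kappa$, at least half of the inserted edges are deleted. Each mistake deletes at most $2k-1$ edges. The doubling phases contain at most $60g$ insertions in total. At most two other phases meet $I$, and they contain at most $120g$ insertions. Hence

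$$N_-\le4kN_++180g.\tag{14}$$

Choose anchors with $m=m_\rho(I)$ jumps, where $\rho=\theta r/(4k)$. Call a vertex *unstable* if its item's anchor jumps between two consecutive rounds of $I$ in which the vertex is current. There are at most $m$ unstable vertices. Every other vertex that is current during $I$ has a single anchor for all the rounds of $I$ in which it is current.

Call an edge *suspect* in any of three cases:

- It is present when $I$ starts. There are at most $15g$ such edges.
- It touches an unstable vertex. There are at most $60gm/n$ such edges.
- It is inserted in a violation round of $I$.

Consider a wrong "similar" in round $t\in I$ whose deleted path has no suspect edge. Consecutive vertices of the path have anchors within $r+2\rho$. By (11), $d_t(e_t)\le\alpha r$, so round $t$ is itself a violation. Its label is dissimilar, whereas the violations in the third case have similar labels. Each edge is deleted at most once, and so

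$$N_+\le L+15g+60gm/n .$$

Together with (14), this proves the theorem. ∎

*Proof of Theorem 5.* Let $\chi$ be the quadratic character of $\mathbb F_p$, and let $\Gamma(x)=(x,x^2,\dots,x^k)$. Take a left and a right copy of $\mathbb F_p^k$. Join the left point $a$ to the right point $a+\Gamma(x)$ whenever $\chi(x)=1$. Let $d$ be the graph distance truncated at $2k+1$.

Suppose $\chi(z)=-1$, and the left point $a$ is within distance $2k$ of the right point $a+\Gamma(z)$. A shortest path has odd length $2j-1$ with $j\le k$. It gives nonzero squares $x_l,x'_l$ such that

$$\Gamma(x_1)+\dots+\Gamma(x_j)=\Gamma(z)+\Gamma(x'_1)+\dots+\Gamma(x'_{j-1}).$$

Two multisets of size $j<p$ with the same first $j$ power sums coincide, by Newton's identities. Then $z$ is a square, a contradiction. So all these pairs are at distance $2k+1$.

Define a matrix $Y$ from left to right points by $Y(a,a+\Gamma(x))=\chi(x)$, with all other entries zero. It has $p^k(p-1)/2$ entries of each sign. Any $F$ as in the theorem thus satisfies

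$$\sum_{a,a'}Y(a,a')F(a,a')\ge p^k(p-1)/6 .$$

The additive characters diagonalize $Y$. Its eigenvalues are the sums $\sum_x\chi(x)e^{2\pi\mathrm if(x)/p}$, where $f$ has degree at most $k$ and no constant term. The sum vanishes for $f=0$. For $1\le\deg f<p$, Weil's bound [26] says that its modulus is at most $(\deg f)\sqrt p$. Hence $\|Y\|\le k\sqrt p$.

If $F(a,a')=\langle u_a,v_{a'}\rangle$ with squared lengths at most $\beta$, then

$$\sum_{a,a'}Y(a,a')F(a,a')\le\|Y\|\Big(\sum_a\|u_a\|^2\Big)^{1/2}\Big(\sum_{a'}\|v_{a'}\|^2\Big)^{1/2}\le k\sqrt p\,p^k\beta .$$

Therefore $\beta\ge(p-1)/(6k\sqrt p)\ge\sqrt p/(9k)$. ∎
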